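# A Sharp Approximation Threshold for Network Revenue Management with Logit Choice, Large Capacities and Long Itineraries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic programming decomposition methods aim to capture the cost of randomness that the deterministic linear program ignores. We determine how much of this cost a polynomial-time method can capture in the worst case. We consider stationary arrivals, the multinomial logit model with disjoint consideration sets, capacities of at least $B$, and itineraries that take one seat on each of at most $L$ flight legs. Let $\delta=\sqrt{2\ln L/B}$. As $L$ grows, a simple policy earns a fraction $1-(1+o(1))\delta$ of the linear programming bound. We prove that this loss is optimal, including its leading constant, even when the benchmark is the optimal policy. Once $L$ and $B/\ln L$ exceed constants that depend only on $\epsilon$, it is NP-hard to tell whether the optimal expected revenue is at least $1-\epsilon\delta$ or at most $1-(1-\epsilon)\delta$ times the linear programming bound. This holds when no customer considers more than two itineraries. In this regime, unless P = NP, every polynomial-time upper bound has asymptotically the same worst-case error as the deterministic linear program. A second construction, on a network with one hub, shows that the threshold is $1-\Theta(\min\{1,\sqrt{\ln L/B}\})$ for all $L\ge2$ and $B\ge1$.

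Keywords: Network revenue management; customer choice; hardness of approximation.

The dynamic program that describes an airline network with customer choice is too large to solve, so most methods start from the deterministic linear program of Gallego et al. (2004) and Liu and van Ryzin (2008). This linear program replaces sales by their expectations. The amount by which it overstates the optimal expected revenue is the cost of randomness, and a long line of research tries to compute that cost.

Kunnumkal and Topaloglu (2010) pursue this goal by allocating revenues and offer penalties to the flight legs and solving one dynamic program per leg. They choose the allocations through an auxiliary optimization problem and call the method AP decomposition. They prove that its bound is at least as tight as those of the linear program and of the earlier decomposition of Liu and van Ryzin (2008). Their experiments contain a puzzle. On some hub networks the bound improves on the linear program by 10%. On others it improves by about 0.15%, although the best policy tested stays about 5% below it. They identify imperfect coordination among the single-leg problems as a source of error in any decomposition. One would like to know whether better coordination, by any tractable means, can reliably capture a fixed share of the cost of randomness.

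We show that it cannot, unless P = NP, under the choice model used in those experiments. Suppose that every capacity is at least $B$ and every itinerary takes one seat on each of at most $L$ legs, with $L$ and $B/\ln L$ large. The relative cost of randomness then lies between zero and roughly $\sqrt{2\ln L/B}$. We prove that it is NP-hard to distinguish the two ends of this interval. Each customer in our networks considers at most two itineraries, so the assortment problems are trivial, and $B$ may be arbitrarily large compared with $L$. The difficulty is that the offer sets determine where the randomness goes. Many plans are tied in the linear program, and it is hard to decide whether one of them makes the loads on different legs fluctuate together.

There are several performance guarantees relative to the linear program. Alaei (2014) obtains a loss of order $1/\sqrt B$ for products that use one resource, and Ma et al. (2020) obtain the ratio $1/(1+L)$ for arbitrary capacities. Closest to our work, Aminian, Niazadeh and Nuti (2026) give a contention resolution scheme with ratio $1-\sqrt{2\ln L/B}-O(1/\sqrt B)$ and extend their framework to assortments. They note that the order of this loss cannot be improved for contention resolution. Such a limit leaves open whether a tighter benchmark would support a better algorithm. Kunnumkal and Talluri (2016) limit how far two particular benchmarks can improve on the linear program, namely the affine bound of Zhang and Adelman (2009) and the piecewise-linear bound. Our limit applies to every polynomial-time bound.

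Other work fixes the network and lets capacities grow. Bounded loss is then attainable under nondegeneracy (Jasin and Kumar 2012), under independent demand (Bumpensanti and Wang 2020, Vera and Banerjee 2021) and with a single logit customer type (Li, Wang and Zhang 2026). The last paper shows that tied linear programming solutions can have different variances, and hence different revenues, and it resolves the tie with a second linear program. We exploit the same phenomenon with many customer types and growing networks. Earlier hardness results concern overlapping consideration sets (Bront, Méndez-Díaz and Vulcano 2009) or unit capacities (Hazan, Safra and Schwartz 2006, Papadimitriou et al. 2021). Our reduction follows the plan of attaching a set system to each vertex of a label cover instance, as in Feige (1998) and Barman et al. (2022). Here the set system must measure the fluctuations left by an adaptive policy.

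This paper has three contributions. 1) We find the approximation threshold, with its leading constant, for large $L$ and $B/\ln L$. The hardness result is new, while the matching algorithm is essentially known. 2) We show that, already with one hub, two-leg itineraries and large capacities, the cost of randomness is NP-hard to approximate within any constant factor. 3) We obtain the order of the threshold for all $L\ge 2$ and $B\ge1$.

Section 1 sets up the model. Section 2 states the results and their consequences for decomposition methods. Section 3 constructs the main network and Section 4 analyzes it. Section 5 treats networks with one hub.

# 1 Problem Formulation

The flight legs form a set $\mathcal L$ and the itineraries form a set $\mathcal J$. Leg $i$ has integer capacity $c_i$. A sale of itinerary $j$ earns $r_j\ge0$ and takes one seat on each leg in $\mathcal L_j$. In each period $t=1,\dots,\tau$, independently of the past, at most one customer arrives, and she has type $g$ with probability $\lambda_g>0$. The consideration sets $\mathcal J_g$ partition $\mathcal J$. If the set $S$ is offered, then itinerary $j\in S\cap\mathcal J_g$ is sold with probability

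$$P_j(S)=\lambda_g\,\frac{w_j}{w_g^0+\sum_{j'\in S\cap\mathcal J_g}w_{j'}},$$

where all preference weights are positive. We set $P_j(S)=0$ for $j\notin S$. Let $\mathcal J(x)$ be the set of itineraries whose legs all have a seat left under the capacity vector $x$. The value functions satisfy $V_{\tau+1}=0$ and

$$V_t(x)=V_{t+1}(x)+\max_{S\subseteq\mathcal J(x)}\sum_{j\in S}P_j(S)\big[r_j+V_{t+1}(x-\mathbf 1_{\mathcal L_j})-V_{t+1}(x)\big].$$

We write $V=V_1(c)$ for the optimal expected revenue.

Let $\mathcal I(L,B)$ be the class of instances with $|\mathcal L_j|\le L$ for all $j$ and $c_i\ge B$ for all $i$. Let $\mathcal I_2(L,B)$ be the subclass with $|\mathcal J_g|\le2$ for all $g$. Throughout, $L\ge2$ and

$$\delta=\sqrt{2\ln L/B}.$$

In the hardness statements, $L$ and $B$ are fixed and the network is the input. The horizons and capacities that we construct are polynomially bounded, so our results also cover methods whose running time is polynomial in $\tau$ and $\max_i c_i$.

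# 2 The Approximation Threshold

## 2.1 Deterministic Linear Program

Let $\mathcal Y$ be the convex hull of the vectors $P(S)$. The deterministic linear program is

$$Z_{LP}=\max\Big\{\tau\sum_j r_jy_j:\ y\in\mathcal Y,\ \ \tau\sum_{j:\,i\in\mathcal L_j}y_j\le c_i\ \ \forall i\Big\},$$

and $V\le Z_{LP}$ (Liu and van Ryzin 2008). Gallego, Ratliff and Shebalov (2015) show that $\mathcal Y$ consists of the vectors $y\ge0$ with

$$w_g^0y_j/w_j+\sum_{j'\in\mathcal J_g}y_{j'}\le\lambda_g\qquad\forall g,\ j\in\mathcal J_g. \tag{1}$$

Moreover, any such $y$ can be written in polynomial time as a mixture of offer sets contained in its support.

The following guarantee has the same leading term as that of Aminian et al. (2026). Under stationary arrivals it has a short proof, which we include for completeness.

**Proposition 1** *On $\mathcal I(L,B)$, a randomized polynomial-time policy earns at least $\big[1-\big(1+\frac1{2\ln L}\big)\delta\big]Z_{LP}$ in expectation.*

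**Proof** We may assume $\delta<1$. Let $y$ solve the linear program. By (1), the set $\mathcal Y$ is closed under decreasing coordinates toward zero. In every period we can therefore sell each available itinerary $j$ with probability exactly $(1-\delta)y_j$. Equivalently, independent requests arrive with these probabilities and are accepted when seats permit.

Markov's inequality, applied to $(1-\delta)^{-1}$ raised to the number of requests, shows that leg $i$ receives at least $c_i$ requests before period $t$ with probability at most $(1-\delta)^{c_i}e^{\delta c_i(t-1)/\tau}$. The average of this bound over $t$ is at most

$$\frac{(1-\delta)^{c_i}e^{\delta c_i}}{\delta c_i}\le\frac{e^{-\delta^2c_i/2}}{\delta c_i}\le\frac1{L\delta B}.$$

By a union bound over its legs, each itinerary loses at most a fraction $1/(\delta B)=\delta/(2\ln L)$ of its expected requests. □

## 2.2 Main Results

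Our main theorem says that, for large $L$ and $B/\ln L$, nothing tractable improves on Proposition 1.

**Theorem 1** *For every $\epsilon\in(0,1/3)$ there are constants $L_0$ and $K$ with the following property. For all $L\ge L_0$ and $B\ge K\ln L$, it is NP-hard to distinguish instances in $\mathcal I_2(L,B)$ with*

$$V\ge(1-\epsilon\delta)\,Z_{LP}$$

*from those with*

$$V\le\big(1-(1-\epsilon)\delta\big)\,Z_{LP}.$$

The second theorem covers short itineraries. A network has *one hub* if each leg is inbound or outbound, and each itinerary is a single leg or an inbound leg followed by an outbound leg. We do not require the itineraries in a consideration set to share their endpoints.

**Theorem 2** *For every $\epsilon\in(0,1)$ there are constants $\theta>0$ and $B_0$ such that, for all $B\ge B_0$, it is NP-hard to distinguish instances in $\mathcal I_2(2,B)$ with one hub and $V\ge(1-\epsilon\theta/\sqrt B)Z_{LP}$ from those with one hub and $V\le(1-\theta/\sqrt B)Z_{LP}$.*

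## 2.3 Consequences for Bounds and Policies

**Corollary 1** *Let $\epsilon$, $L$ and $B$ be as in Theorem 1.*

*(a) Let $U$ be an upper bound on $V$ that is computable in polynomial time on $\mathcal I_2(L,B)$. Unless P = NP, some instance has $Z_{LP}-U\le\epsilon\delta Z_{LP}$ and $Z_{LP}-V\ge(1-\epsilon)\delta Z_{LP}>0$.*

*(b) Unless NP $\subseteq$ BPP, no randomized polynomial-time policy earns $[1-(1-3\epsilon)\delta]V$ in expectation on every instance in $\mathcal I_2(L,B)$.*

**Proof** If (a) failed, then comparing $U$ with $(1-\epsilon\delta)Z_{LP}$ would separate the two cases of Theorem 1. A policy as in (b) would earn at least $[1-(1-2\epsilon)\delta]Z_{LP}$ in the first case and at most $[1-(1-\epsilon)\delta]Z_{LP}$ in the second. Revenue on the instances of Section 3 never exceeds $2Z_{LP}$, so simulation would separate the cases with high probability. □

Part (a) applies to AP decomposition. On $\mathcal I_2(L,B)$, each single-leg maximization separates by customer type, with at most four offer sets per type. The auxiliary optimization problem is therefore a linear program of size polynomial in the network, the horizon and the capacities. Part (a) applies equally to any polynomial-time strengthening of that method.

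**Corollary 2** *There is an absolute constant $\theta_0>0$ such that, for all $L\ge2$ and $B\ge1$, it is NP-hard to approximate $V$ on $\mathcal I_2(L,B)$ within the factor $1-\theta_0\min\{1,\sqrt{\ln L/B}\}$.*

**Proof** Use both theorems with $\epsilon=1/4$, and let $L'=\min\{L,\lfloor e^{B/K}\rfloor\}$. If $L'\ge L_0$, then Theorem 1 applies to $\mathcal I_2(L',B)\subseteq\mathcal I_2(L,B)$. It gives a gap of $\frac12\sqrt{2\ln L'/B}$, where $\ln L'\ge\min\{\ln L,B/(2K)\}$. Otherwise $L<L_0$ or $B<K\ln L_0$, so $\min\{1,\sqrt{\ln L/B}\}=O(1/\sqrt B)$. Theorem 2 with capacity $\max\{B,B_0\}$ then gives the claim. □

Proposition 1 matches Corollary 2 up to the constant.

# 3 Constructing the Airline Network

The airline in our construction chooses which groups of high-fare itineraries to sell. All choices put the same expected load on the important legs. If the choices are mutually consistent, then the loads on these legs take few distinct values and their maximum is close to their mean. If they are inconsistent, then the maximum is about as large as it would be for independent loads.

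## 3.1 Label Cover

A label cover instance is a bipartite graph with sides $\mathcal U$ and $\mathcal V$, together with a map $\pi_{uv}:[A]\to[R]$ for each edge $u\sim v$. A labeling gives each $u$ a label $\ell(u)\in[A]$ and each $v$ a label $a(v)\in[R]$. The *value* of the instance is the largest fraction of edges on which a labeling can satisfy $\pi_{uv}(\ell(u))=a(v)$.

We use the following standard consequence of the PCP theorem (Arora et al. 1998), its regular form in Feige (1998) and parallel repetition (Raz 1998). *There is a constant $\gamma>0$ such that, for each fixed $k$, it is NP-hard to distinguish value one from value at most $2^{-\gamma k}$ on instances with $A=7^k$ and $R=2^k$, in which every $u$ has degree $3^k$ and every $v$ has degree $5^k$.*

If the value is at most $2^{-\gamma k}$, then any numbers $\varphi_{u\ell}\ge0$ with $\sum_\ell\varphi_{u\ell}\le1$ satisfy

$$\frac1{|\mathcal V|}\sum_v\max_a\ 5^{-k}\sum_{u\sim v}\ \sum_{\ell:\,\pi_{uv}(\ell)=a}\varphi_{u\ell}\le2^{-\gamma k}. \tag{2}$$

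To see this, give $v$ a maximizing label and give $u$ the label $\ell$ with probability at least $\varphi_{u\ell}$.

## 3.2 Flight Legs That Detect Fluctuations

Fix a prime $q\ge3$, and put $\eta=1/q$ and $\mu=A^{-2}$. Let $\mathcal N$ be the smallest vector space over $\mathbb F_q$ with $N\ge A^8$ points. Let $\Omega$ be its set of affine hyperplanes and let $Q=|\Omega|\le 2N$. For fixed $q$, all of $A$, $R$, $N$ and $Q$ are $e^{O(k)}$.

For an array $X=\{X_{as}:a\in[R],\,s\in\mathcal N\}$ and a hyperplane $\omega$, write $X_a(\omega)=\sum_{s\in\omega}X_{as}$. A *word* is an element $\sigma\in\Omega^R$, and its *load* is $\sum_aX_a(\sigma_a)$. Let $\mathcal K$ be the set of arrays $\zeta$ that satisfy

$$\sum_s\zeta_{as}=0,\qquad|\zeta_{as}|\le\mu,\qquad|\zeta_a(\omega)|\le\eta/2,\qquad\|\zeta\|^2\le(q-1)k^2$$

for all $a$, $s$ and $\omega$, where the norm is Euclidean. Define

$$\Phi(X)=\max_{\zeta\in\mathcal K}\langle\zeta,X\rangle.$$

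The function $\Phi$ is nonnegative, is unchanged when a constant is added to a row of $X$, and is $\mu$-Lipschitz in the $\ell_1$ norm.

We need a short list of words whose largest load detects $\Phi(X)$ for every $X$ at once, because the policy knows the list. The argument is a change of measure in the spirit of the work of Dyer, Füredi and McDiarmid (1992) on random polytopes.

**Proposition 2** *For fixed $q$ and all large $k$, there is a list $\mathcal C$ of $m=\lfloor e^{(1+5\eta)k^2/2}\rfloor$ words such that every real array $X$ satisfies*

$$q\max_{\sigma\in\mathcal C}\sum_aX_a(\sigma_a)\ \ge\ \sum_{a,s}X_{as}+\Phi(X).$$

**Proof** Fix $X$ and let $\zeta$ attain $\Phi(X)$. Let $E_X$ be the set of words whose load is at least $[\sum X_{as}+\Phi(X)]/q$. We first bound the size of $E_X$ from below.

A uniform hyperplane contains a given point with probability $1/q$ and two given distinct points with probability $(N/q-1)/(q(N-1))$. Let $\kappa$ be the difference of these probabilities, so that $\kappa\ge(q-1)/q^2$. Since the rows of $\zeta$ sum to zero, every array $X'$ satisfies

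$$\frac1Q\sum_\omega\zeta_a(\omega)X'_a(\omega)=\kappa\sum_s\zeta_{as}X'_{as}. \tag{3}$$

Put $z_{a\omega}=\zeta_a(\omega)/(q\kappa)$. Then $\sum_\omega z_{a\omega}=0$ and $|z_{a\omega}|\le\eta$. By (3), we also have $Q^{-1}\sum_{a,\omega}z_{a\omega}^2=\|\zeta\|^2/(q^2\kappa)\le k^2$.

Draw the coordinates of $\sigma$ independently, with $\sigma_a=\omega$ having probability $(1+z_{a\omega})/Q$. By (3), the expected load is exactly the threshold that defines $E_X$. Let $W$ be the load minus its mean. Each hyperplane has probability at least $1/(2Q)$, so each centered summand of $W$ has fourth moment at most $2Q$ times its squared variance. Hence $\mathbb EW^4\le2Q(\mathbb EW^2)^2$. If $W$ is not identically zero, then the Cauchy–Schwarz and Hölder inequalities give

$$\mathbb P(W\ge0)\ge\frac{(\mathbb E|W|)^2}{4\,\mathbb EW^2}\ge\frac{(\mathbb EW^2)^2}{4\,\mathbb EW^4}\ge\frac1{8Q}.$$

The final bound is trivial if $W$ is identically zero.

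The likelihood ratio with respect to the uniform distribution is $\rho=\prod_a(1+z_{a\sigma_a})$. For $|z|\le\eta\le1/3$, Taylor's theorem gives

$$(1+z)^{1+\eta}\le1+(1+\eta)z+\eta(1+3\eta)z^2/2.$$

Therefore $\mathbb E\rho^\eta\le e^{\eta(1+3\eta)k^2/2}$. By Markov's inequality, $\rho$ exceeds $e^{(1+4\eta)k^2/2}$ with probability at most $e^{-\eta^2k^2/2}$, which is below $1/(16Q)$ for large $k$. The uniform measure of $E_X$ is thus at least

$$p_0=e^{-(1+4\eta)k^2/2}/(16Q).$$

Identify each word with its incidence vector in $\mathbb R^{RN}$. Each $E_X$ is cut out by a halfspace, and halfspaces in $\mathbb R^{RN}$ have VC dimension $RN+1$. By the lemma of Sauer (1972), there are at most $(Q^R+1)^{RN+1}=\exp(e^{O(k)})$ different sets $E_X$. A list of $m$ independent uniform words misses a given one with probability at most $e^{-mp_0}$, and $mp_0=e^{\eta k^2/2-O(k)}$. For large $k$, some list meets all of them. □

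## 3.3 Customer Types and Itineraries

Let $b$ and $D$ be positive integers, and put

$$n=qb,\qquad T=(Dn)^2,\qquad\nu=\frac n{5^kN},\qquad p=\frac\nu T\le\frac1n.$$

We choose $k$ large given $q$, and then $b$ large given $q$ and $k$. Replace the label cover instance by $D$ disjoint copies, which preserves its value. Partition $\mathcal V$ into *banks* of $D$ vertices.

There is a *main type* $g=(u,v,\ell,s)$ for every edge $u\sim v$, label $\ell\in[A]$ and point $s\in\mathcal N$. It considers a high-fare itinerary with weight $p$ and a low-fare itinerary with weight $T$. Its no-purchase weight is $1-p$. There is also a *selector type* for every pair $(u,\ell)$. It considers one itinerary with weight $T$ and has no-purchase weight one. If there are $G$ types in total, then we set $\lambda_g=1/G$ and $\tau=GT$. Each type therefore has $T$ expected arrivals.

Each bank has $m^D$ legs of capacity $Db$, one for each way of assigning an entry $\sigma^v$ of $\mathcal C$ to every vertex $v$ in the bank. Each main type and each vertex $u\in\mathcal U$ also has its own leg of capacity $T$. The itineraries are as follows.

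| Itinerary | Revenue | Flight legs |
|---|---|---|
| High fare of $(u,v,\ell,s)$ | $1$ | The legs in the bank of $v$ with $s\in\sigma^v_a$, where $a=\pi_{uv}(\ell)$ |
| Low fare of $g$ | $2\mu p$ | The leg of $g$ |
| Selector $(u,\ell)$ | $2\mu p\,3^kN$ | The leg of $u$ and the legs of the $3^kN$ types $(u,\cdot,\ell,\cdot)$ |

Since $3^kN+1\le m$ for large $k$, the instance lies in $\mathcal I_2(m^D,Db)$. For fixed $q$, $k$, $b$ and $D$, the list $\mathcal C$ is a fixed finite object and the construction takes polynomial time.

## 3.4 Accounting for the Revenue

Fix a policy. Let $H_g$, $Y_g$ and $F_{u\ell}$ be its total high-fare, low-fare and selector sales. For a main type $g$, let $\xi_{gt}$ equal $1$ if its high fare is sold in period $t$, $p$ if its low fare is sold, and zero otherwise. Let $\bar\xi_{gt}$ be the conditional mean of $\xi_{gt}$ given the history and the current offer.

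Checking the four offer sets shows that $\bar\xi_{gt}\le p/G=\nu/\tau$, with equality whenever the high fare is offered. Hence

$$H_g+pY_g=\nu+M_g-d_g, \tag{4}$$

where $M_g=\sum_t(\xi_{gt}-\bar\xi_{gt})$ has mean zero and $d_g=\nu-\sum_t\bar\xi_{gt}\ge0$. This is where customer choice enters. Opening the low fare next to the high fare preserves the mean of $\xi_{gt}$ but removes almost all of its variance.

Define the scaled unused capacities

$$e_g=\nu-pY_g-pF_{u\ell}\ge0,\qquad e_u=\nu-p\sum_\ell F_{u\ell}\ge0.$$

Then (4) becomes

$$H_g=pF_{u\ell}+M_g+e_g-d_g. \tag{5}$$

We say that $g=(u,v,\ell,s)$ belongs to $v$ and lies in the *cell* $(\pi_{uv}(\ell),s)$ of $v$. Let $X^v$ and $M^v$ be the arrays obtained by summing $H_g$ and $M_g$ over each cell of $v$. Let $H_v$ be the sum of the entries of $X^v$, and put

$$f_{va}=N\sum_{u\sim v}\ \sum_{\ell:\,\pi_{uv}(\ell)=a}pF_{u\ell},\qquad\Delta_v=\sum_{g\text{ belongs to }v}(d_g+e_g)+N\sum_{u\sim v}e_u.$$

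By (5) and the identity $\sum_af_{va}=n-N\sum_{u\sim v}e_u$, we have

$$\sum_{a,s}\Big|X^v_{as}-\frac{f_{va}}N-M^v_{as}\Big|\le\Delta_v,\qquad\Big|H_v-n-\sum_{a,s}M^v_{as}\Big|\le\Delta_v. \tag{6}$$

These relations let us charge the policy for its fluctuations, and charge it more for trying to cancel them.

**Proposition 3** *We have $Z_{LP}=(1+2\mu A)n|\mathcal V|$. The revenue $\Pi$ of any policy satisfies*

$$Z_{LP}-\mathbb E\Pi\ \ge\ \sum_v\mathbb E\big[(1-\mu)\Phi(M^v)+\mu^2\Delta_v\big].$$

**Proof** Put $Z=(1+2\mu A)n|\mathcal V|$. The revenue can be written as

$$\Pi=(1-\mu)\sum_gH_g+\mu\sum_g(H_g+pY_g)+\mu\sum_gp(Y_g+F_{u\ell})+\mu3^kN\sum_{u,\ell}pF_{u\ell}.$$

There are $An|\mathcal V|/\nu$ main types, and $3^kN\nu|\mathcal U|=n|\mathcal V|$. Therefore

$$Z-\Pi=(1-\mu)\sum_v(n-H_v)+\mu\sum_v\Delta_v-\mu\sum_gM_g. \tag{7}$$

The fullest leg of a bank carries $\sum_v\max_{\sigma\in\mathcal C}\sum_aX^v_a(\sigma_a)$ passengers, where $v$ ranges over the bank. This number is at most $Db$. Applying Proposition 2 and summing over the banks gives

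$$\sum_v(n-H_v)\ge\sum_v\Phi(X^v)\ge0. \tag{8}$$

By (6) and the properties of $\Phi$, we have $\Phi(X^v)\ge\Phi(M^v)-\mu\Delta_v$. Substituting into (7) and taking expectations proves the inequality with $Z$ in place of $Z_{LP}$.

Relations (7) and (8) also hold for the sales $\tau y$ of a feasible linear programming solution, with $M_g=0$. Thus $Z_{LP}\le Z$. Conversely, take

$$H_g=\nu/A,\qquad Y_g=T(1-1/A),\qquad F_{u\ell}=T/A.$$

After division by $\tau$, these sales satisfy (1), because $T\ge A$. They fill every leg exactly and earn $Z$. □

# 4 Comparing the Optimal Revenue with the Linear Program

## 4.1 Consistent Labels

When all edges can be satisfied, the airline can confine the sales at each vertex $v$ to one row. The $m$ words then have at most $Q$ different loads.

**Proposition 4** *If the label cover value is one and $b\ge\ln Q$, then $V\ge\big(1-3\sqrt{\ln Q/b}\big)Z_{LP}$.*

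**Proof** Fix a labeling that satisfies every edge. Offer the selectors $(u,\ell(u))$ and the low fares of the types with $\ell\ne\ell(u)$ until they sell out. Offer the high fares of the types $(u,v,\ell(u),s)$ until $X^v_{a(v)}(\omega)$ reaches $b$ for some $\omega$, and then close all of them for that $v$. Offer nothing else. Each vertex places at most $b$ passengers on any leg of its bank, and at most $b-1$ while it is open, so the policy is feasible.

The open selectors and low fares use disjoint sets of legs. Each faces binomial demand with mean at least $T-1$ and variance at most $T$, so its expected sales are at least $T-2\sqrt T$. Together they earn at least $(1-2/\sqrt T)\,2\mu An|\mathcal V|$.

While $v$ is open, it makes a high-fare sale with probability $n/\tau$ per period, at a uniform point $s$. Thus $W_\omega=X^v_{a(v)}(\omega)-H_v/q$ is the final value of a martingale whose increments are bounded by one and have conditional variance at most $b/\tau$. It follows that $\mathbb Ee^{\beta W_\omega}\le e^{\beta^2b}$ for $0\le\beta\le1$. Taking $\beta=\sqrt{\ln Q/b}$ gives

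$$\mathbb E\max_\omega W_\omega\le\frac{\ln Q+\beta^2b}{\beta}=2\sqrt{b\ln Q}.$$

The maximum is nonnegative, since the $W_\omega$ average to zero.

If $v$ closes, then $n-H_v=q\max_\omega W_\omega$. Otherwise $H_v$ equals the unrestricted demand, which is binomial with mean $n$. Hence

$$\mathbb E[n-H_v]\le\sqrt n+2q\sqrt{b\ln Q}\le3n\sqrt{\ln Q/b}.$$

Since $2/\sqrt T\le3\sqrt{\ln Q/b}$, the result follows. □

## 4.2 Inconsistent Labels

When few edges can be satisfied, the fluctuations are spread over many rows, however the policy adapts. We use the inequality of Freedman (1975) in the following form. If a martingale starts at zero and has increments bounded by two, then its final value $W$ and its total conditional variance $\langle W\rangle$ satisfy

$$\mathbb P\big(|W|\ge y,\ \langle W\rangle\le\Lambda\big)\le2\exp\big(-y^2/(2\Lambda+4y)\big)\qquad\text{for all }y,\Lambda>0. \tag{9}$$

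**Proposition 5** *For fixed $q$ and all large $k$, there is a constant $b_0$, depending only on $q$ and $k$, with the following property. If $b\ge b_0$ and the label cover value is at most $2^{-\gamma k}$, then $V\le\big(1-(1-\eta)^4k/\sqrt b\big)Z_{LP}$.*

**Proof** Fix an optimal policy. Draw $v$ uniformly and independently of the sales process, and include this draw in all probabilities and expectations. Constants in $O(\cdot)$ depend only on $q$ and $k$.

For large $k$, we have $(1-\mu)/(1+2\mu A)\ge1-\eta$. If $\mu^2\mathbb E\Delta_v>kn/\sqrt b$, then Proposition 3 gives the result. We may therefore assume that $\mathbb E\Delta_v=O(\sqrt n)$, and it suffices to prove

$$\mathbb E\Phi(M^v)\ge(1-\eta)^3kn/\sqrt b. \tag{10}$$

Write $M=M^v$, and let $M^\circ$ be $M$ with its row averages subtracted. Let $\xi_t$ and $\bar\xi_t$ be the arrays of cell sums of $\xi_{gt}$ and $\bar\xi_{gt}$. Let $\Lambda_{as}$ be the sum over $t$ of the conditional second moments of the entries $\xi_{t,as}$, and put $\Lambda_a=\sum_s\Lambda_{as}$. A cell contains at most $5^kA$ types and a vertex has $5^kAN$ types. Since $\xi_{t,as}^2\le\xi_{t,as}$, we obtain

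$$\bar\xi_{t,as}\le\frac{An}{N\tau},\qquad\Lambda_{as}\le\frac{An}N,\qquad\sum_a\Lambda_a\le An. \tag{11}$$

At most one entry of $\xi_t$ is nonzero. Hence, for any fixed array $\chi$ with entries in $[-1,1]$, the martingale ending at $\langle\chi,M\rangle$ has increments bounded by two and total conditional variance at most $\sum\chi_{as}^2\Lambda_{as}$. In particular, (6) gives $\mathbb E|H_v-n|=O(\sqrt n)$.

*Step 1. The fluctuations are large in total.* With $M_t=\sum_{t'\le t}(\xi_{t'}-\bar\xi_{t'})$, we have

$$\|M\|^2=2\sum_t\langle M_{t-1},\xi_t-\bar\xi_t\rangle+\sum_t\|\xi_t-\bar\xi_t\|^2.$$

Since $n\le\tau$, each high-fare sale adds at least $(1-A/N)^2$ to the second sum. The first term is a sum of martingale differences. By (11), its second moment is at most

$$4\sum_t\frac{An}{N\tau}\,\mathbb E\|M_{t-1}\|^2\le\frac{4A^2n^2}N.$$

Also, $\|M\|^2-\|M^\circ\|^2=\sum_a(\sum_sM_{as})^2/N$ has mean at most $An/N$. Since $N\ge A^8$, these bounds give

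$$\mathbb E\big(n-\|M^\circ\|^2\big)^+\le\mathbb E|H_v-n|+\frac{2An}N+\frac{2An}{\sqrt N}+\frac{An}N\le\frac{5n}{A^3}+O(\sqrt n).$$

By Markov's inequality,

$$\mathbb P\big(\|M^\circ\|<(1-\eta)\sqrt n\big)\le\frac5{\eta A^3}+O(n^{-1/2}). \tag{12}$$

*Step 2. No cell has a large fluctuation.* Each entry $M^\circ_{as}$ equals $\langle\chi,M\rangle$ for an array with $\|\chi\|\le1$. Its total conditional variance is therefore at most $An/N\le n/A^7$. For large $n$, (9) and a union bound give

$$\mathbb P\big(\max_{a,s}|M^\circ_{as}|>\sqrt n/A^3\big)\le2RNe^{-A/3}. \tag{13}$$

*Step 3. No hyperplane has a large fluctuation.* On every sample path, the numbers $F_{u\ell}/T$ satisfy the hypothesis of (2). Hence $\mathbb E\max_af_{va}\le2^{-\gamma k}n$.

The difference between $\Lambda_a$ and $\sum_{t,s}\xi_{t,as}^2$ is a sum of martingale differences with second moment at most $An$. Low-fare sales contribute at most $pAn\le A$ to $\sum_{t,s}\xi_{t,as}^2$. By (6), high-fare sales contribute at most $f_{va}+|\sum_sM_{as}|+\Delta_v$. It follows that

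$$\mathbb E\max_a\Lambda_a\le2^{-\gamma k}n+2R\sqrt{An}+A+\mathbb E\Delta_v=2^{-\gamma k}n+O(\sqrt n).$$

The martingale ending at $M^\circ_a(\omega)=\sum_s(\mathbf 1(s\in\omega)-1/q)M_{as}$ has total conditional variance at most $\Lambda_a$. Apply Markov's inequality to the event $\max_a\Lambda_a>n/k^6$, and apply (9) with $\Lambda=n/k^6$ and $y=\sqrt n/k^2$. For large $n$, we obtain

$$\mathbb P\big(\max_{a,\omega}|M^\circ_a(\omega)|>\sqrt n/k^2\big)\le k^62^{-\gamma k}+2RQe^{-k^2/3}+O(n^{-1/2}). \tag{14}$$

*Step 4. The legs detect the fluctuations.* Choose $k$, and then $b_0$, so that the right sides of (12)–(14) sum to at most $\eta$. Outside the three events, set

$$\zeta=k\sqrt{q-1}\,M^\circ/\|M^\circ\|.$$

For large $k$, we have $|\zeta_{as}|\le2k\sqrt q/A^3\le\mu$ and $|\zeta_a(\omega)|\le2\sqrt q/k\le\eta/2$, so $\zeta\in\mathcal K$. Thus, with probability at least $1-\eta$,

$$\Phi(M)\ge k\sqrt{q-1}\,\|M^\circ\|\ge(1-\eta)k\sqrt{(q-1)n}\ge(1-\eta)^2kn/\sqrt b.$$

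Since $\Phi\ge0$ everywhere, (10) follows. □

## 4.3 Proof of Theorem 1

Choose a prime $q\ge11/\epsilon$. Choose $k$ large enough for the preceding results and for the inequalities $3\sqrt{\ln Q}\le\epsilon k$ and $\ln m\ge k^2/2\ge1$. This is possible because $\ln Q=O(k)$. Put $L_0=m^q$ and $K=\max\{q,A,b_0,\ln Q\}$.

Given $L\ge L_0$ and $B\ge K\ln L$, take

$$D=\lfloor\ln L/\ln m\rfloor,\qquad b=\lceil B/D\rceil.$$

The instance lies in $\mathcal I_2(L,B)$. We have $D\ge(1-\eta)\ln L/\ln m$ and $K\le B/D\le b\le(1+\eta)B/D$. Together with $k^2/2\le\ln m\le(1+5\eta)k^2/2$, these inequalities give

$$(1-7\eta)\,\delta^2\le k^2/b\le\delta^2.$$

If the label cover value is one, then Proposition 4 gives $1-V/Z_{LP}\le\epsilon k/\sqrt b\le\epsilon\delta$. If the value is at most $2^{-\gamma k}$, then Proposition 5 gives

$$1-V/Z_{LP}\ge(1-\eta)^4\sqrt{1-7\eta}\,\delta\ge(1-11\eta)\delta\ge(1-\epsilon)\delta.\qquad\square$$

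# 5 Airline Networks with One Hub

We now prove Theorem 2. We replace each selector by a path of two-leg itineraries, and we detect fluctuations through the imbalance between an inbound and an outbound leg. In this section, constants in $O(\cdot)$ depend only on $k$.

## 5.1 Construction

Take a label cover instance as in Section 3.1, and put

$$n=B,\qquad T=n^2,\qquad\nu=n/5^k,\qquad p=\nu/T,\qquad h=2\cdot3^k.$$

The main types are $g=(u,v,\ell,s)$ with $u\sim v$, $\ell\in[A]$ and $s\in\{+,-\}$. They have the preference weights of Section 3.3. Every itinerary other than their high and low fares has its own type, with weight $T$ and no-purchase weight one. As before, all $G$ types are equally likely and $\tau=GT$.

For each $v$ and $a\in[R]$, there is an inbound leg $(v,a,+)$ and an outbound leg $(v,a,-)$, both of capacity $2n$. A *filler* itinerary uses both and earns $2$. The high fare of $(u,v,\ell,s)$ uses only the leg $(v,\pi_{uv}(\ell),s)$ and earns $1+2h$.

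For each pair $(u,\ell)$, there are *path legs* $i_0,i_1,\dots,i_{2h-1}$ of capacity $T$, alternately inbound and outbound. The leg $i_0$ is shared by the $A$ paths of $u$, and the other legs are private. The path has $2h$ itineraries. The $o$th uses $i_{o-1}$ and $i_o$, except that the last uses only $i_{2h-1}$. The even-numbered itineraries are the low fares of the $h$ types $(u,\cdot,\ell,\cdot)$. We call the odd-numbered ones *links*. Each path itinerary earns $2hp$ per leg that it uses, and a low fare earns an additional $2hp$. The network has one hub and lies in $\mathcal I_2(2,B)$.

Identity (4) continues to hold. Let $e_i$ be $p$ times the unused capacity of path leg $i$, and put $\Delta=\sum_ie_i+\sum_gd_g$. Let $I$ be the total unused capacity of the legs $(v,a,s)$. The revenue equals one per occupied seat on the legs $(v,a,s)$, plus $2hp$ per occupied path seat, plus $2h\sum_g(H_g+pY_g)$. Therefore

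$$Z-\Pi=I+2h\Delta-2h\sum_gM_g, \tag{15}$$

where $Z$ is $4nR|\mathcal V|$ plus $2h\nu$ times the combined number of path legs and main types. We can write $Z=C_kn|\mathcal V|$, with $C_k$ depending only on $k$.

As in Proposition 3, identity (15) gives $Z_{LP}\le Z$. For large $n$, equality is attained by selling $\nu/A$ of each high fare, $T(1-1/A)$ of each low fare and $T/A$ of each link, and giving all remaining seats to the fillers.

## 5.2 Analysis

**Proposition 6** *There is an absolute constant $\theta_1>0$ such that the following holds for each $k$ and all $n$ that are large given $k$. If the label cover value is one, then $Z_{LP}-V\le3\sqrt n\,|\mathcal V|$. If the value is at most $2^{-\gamma k}$, then $Z_{LP}-V\ge\theta_12^{\gamma k/2}\sqrt n\,|\mathcal V|$.*

**Proof** Suppose first that a labeling satisfies every edge. Offer the links of the paths $(u,\ell(u))$ and the low fares of all other paths until they sell out. During the first $\tau-4nG$ periods, offer the high fares of the types with $\ell=\ell(u)$ while seats remain. During the last $4nG$ periods, close the high fares and offer the fillers while seats remain.

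Each path leg is used by exactly one open itinerary. Thus $\mathbb Ee_i\le2p\sqrt T=O(1)$, and the same bound holds for $\mathbb Ed_g$ when $\ell\ne\ell(u)$. The high-fare demand on each leg $(v,a(v),s)$ is binomial with mean $n-4$. Its variance is at most $n$, so its expected excess over $2n$ is $O(1)$. Hence $\mathbb Ed_g=O(1)$ for the remaining types as well.

Each filler has demand with mean at least $3n$ and variance at most $4n$, so the expected shortfall of this demand below $2n$ is $O(1)$. Up to $O(1)$ in expectation, the unused capacity on a pair of legs is therefore the absolute difference of their high-fare sales. This difference is zero for $a\ne a(v)$ and has mean at most $2\sqrt n$ for $a=a(v)$. By (15), the expected loss is at most $(2\sqrt n+O(1))|\mathcal V|$, which proves the first claim.

Now suppose that the value is at most $2^{-\gamma k}$, and fix an optimal policy. Let $F_{u\ell}$ be the sales of the first link on path $(u,\ell)$. Consecutive itineraries that share leg $i$ have combined sales $T-e_i/p$. For a type $g$ on the path, $|pY_g-\nu+pF_{u\ell}|$ is therefore at most the sum of $e_i$ over the private legs of the path. By (4),

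$$\sum_g|H_g-pF_{u\ell}-M_g|\le h\Delta. \tag{16}$$

Let $X_{vas}$ and $M_{vas}$ be the sums of $H_g$ and $M_g$ over the types whose high fare uses leg $(v,a,s)$. Put

$$W_{va}=M_{va+}-M_{va-},\qquad f_{va}=\sum_{u\sim v}\ \sum_{\ell:\,\pi_{uv}(\ell)=a}pF_{u\ell}.$$

Since $I\ge\sum_{v,a}|X_{va+}-X_{va-}|$, relations (15) and (16) give

$$Z_{LP}-V\ge\sum_{v,a}\mathbb E|W_{va}|+h\,\mathbb E\Delta. \tag{17}$$

We will take $\theta_1\le1$, so we may assume $h\,\mathbb E\Delta\le2^{\gamma k/2}\sqrt n\,|\mathcal V|$. Then (16) and $\mathbb EM_g^2\le\nu$ imply

$$\sum_{v,a,s}\mathbb E|X_{vas}-f_{va}|=O(\sqrt n\,|\mathcal V|).$$

The shared legs $i_0$ give $\sum_af_{va}\le n$ and $\sum_{v,a}f_{va}\ge n|\mathcal V|-3^k\Delta$. Together with (2), they also give $\sum_{v,a}f_{va}^2\le2^{-\gamma k}n^2|\mathcal V|$.

Let $[W_{va}]$ be the sum of the squared increments of the martingale ending at $W_{va}$. Each increment has the form $\xi-\bar\xi$, where $\xi\in\{0,\pm p,\pm1\}$ and $|\bar\xi|\le An/\tau$. The capacities imply that $|\xi|$ sums to $O(n)$ over the horizon. Since $p\le1/n$ and $\tau\ge n^2$, expanding the squares gives

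$$[W_{va}]=X_{va+}+X_{va-}+O(1)$$

on every sample path. Using $X_{vas}\le2n$ and $f_{va}\le n$, we obtain for large $n$ that

$$\sum_{v,a}\mathbb EW_{va}^2=\sum_{v,a}\mathbb E[W_{va}]\ge n|\mathcal V|,\qquad\sum_{v,a}\mathbb E\big([W_{va}]^2\big)\le5\cdot2^{-\gamma k}n^2|\mathcal V|.$$

The square function inequality of Burkholder (1973) states that $\mathbb EW^4\le C_0\,\mathbb E([W]^2)$ for every martingale starting at zero, with an absolute constant $C_0\ge1$. By Hölder's inequality,

$$\sum_{v,a}\mathbb E|W_{va}|\ge\frac{\big(\sum\mathbb EW_{va}^2\big)^{3/2}}{\big(\sum\mathbb EW_{va}^4\big)^{1/2}}\ge\frac{2^{\gamma k/2}}{\sqrt{5C_0}}\sqrt n\,|\mathcal V|.$$

The second claim follows from (17) with $\theta_1=1/\sqrt{5C_0}$. □

To obtain Theorem 2, choose $k$ so that $\epsilon\theta_12^{\gamma k/2}\ge3$, set $\theta=\theta_12^{\gamma k/2}/C_k$, and take $B_0$ large enough for Proposition 6.

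# 6 Conclusions

We determined the worst-case accuracy that polynomial-time methods can reach in network revenue management with stationary arrivals, single-seat bookings and logit choice over disjoint consideration sets. Assuming P ≠ NP, the best relative error in estimating the optimal revenue is $(1+o(1))\sqrt{2\ln L/B}$ as $L$ and $B/\ln L$ grow, and it is $\Theta(\min\{1,\sqrt{\ln L/B}\})$ for all $L\ge2$ and $B\ge1$. The deterministic linear program already reaches these limits. Any guarantee that a tractable decomposition captures a fixed share of the cost of randomness must therefore rest on further structure in the network or the demand.

These are worst-case results, and they are consistent with the good performance of decomposition methods in experiments. Our constants are very large, our linear programs have many ties, and our preference weights depend on $B$. We have not determined the leading constant for small $L$, and our constructions do not cover parallel flights, where $L=1$. That case is of particular interest because it is where Kunnumkal and Topaloglu (2010) found their bound to be nearly exact.

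## References

Alaei, S. (2014), 'Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers', *SIAM Journal on Computing* **43**(2), 930–972.

Aminian, M. R., Niazadeh, R. and Nuti, P. (2026), 'Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation', arXiv:2603.21532.

Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998), 'Proof verification and the hardness of approximation problems', *Journal of the ACM* **45**(3), 501–555.

Barman, S., Fawzi, O., Ghoshal, S. and Gürpınar, E. (2022), 'Tight approximation bounds for maximum multi-coverage', *Mathematical Programming* **192**, 443–476.

Bront, J. J. M., Méndez-Díaz, I. and Vulcano, G. (2009), 'A column generation algorithm for choice-based network revenue management', *Operations Research* **57**(3), 769–784.

Bumpensanti, P. and Wang, H. (2020), 'A re-solving heuristic with uniformly bounded loss for network revenue management', *Management Science* **66**(7), 2993–3009.

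Burkholder, D. L. (1973), 'Distribution function inequalities for martingales', *Annals of Probability* **1**(1), 19–42.

Dyer, M. E., Füredi, Z. and McDiarmid, C. (1992), 'Volumes spanned by random points in the hypercube', *Random Structures & Algorithms* **3**(1), 91–106.

Feige, U. (1998), 'A threshold of ln n for approximating set cover', *Journal of the ACM* **45**(4), 634–652.

Freedman, D. A. (1975), 'On tail probabilities for martingales', *Annals of Probability* **3**(1), 100–118.

Gallego, G., Iyengar, G., Phillips, R. and Dubey, A. (2004), Managing flexible products on a network, CORC Technical Report TR-2004-01, Columbia University.

Gallego, G., Ratliff, R. and Shebalov, S. (2015), 'A general attraction model and sales-based linear program for network revenue management under customer choice', *Operations Research* **63**(1), 212–232.

Hazan, E., Safra, S. and Schwartz, O. (2006), 'On the complexity of approximating k-set packing', *Computational Complexity* **15**(1), 20–39.

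Jasin, S. and Kumar, S. (2012), 'A re-solving heuristic with bounded revenue loss for network revenue management with customer choice', *Mathematics of Operations Research* **37**(2), 313–345.

Kunnumkal, S. and Talluri, K. (2016), 'A note on relaxations of the choice network revenue management dynamic program', *Operations Research* **64**(1), 158–166.

Kunnumkal, S. and Topaloglu, H. (2010), 'A new dynamic programming decomposition method for the network revenue management problem with customer choice behavior', *Production and Operations Management* **19**(5), 575–590.

Li, G., Wang, Z. and Zhang, J. (2026), 'Constant regret in network revenue management with multinomial logit choice', arXiv:2612.29836.

Liu, Q. and van Ryzin, G. (2008), 'On the choice-based linear programming model for network revenue management', *Manufacturing & Service Operations Management* **10**(2), 288–310.

Ma, Y., Rusmevichientong, P., Sumida, M. and Topaloglu, H. (2020), 'An approximation algorithm for network revenue management under nonstationary arrivals', *Operations Research* **68**(3), 834–855.

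Papadimitriou, C., Pollner, T., Saberi, A. and Wajc, D. (2021), 'Online stochastic max-weight bipartite matching: Beyond prophet inequalities', *Proceedings of the 22nd ACM Conference on Economics and Computation*, 763–764.

Raz, R. (1998), 'A parallel repetition theorem', *SIAM Journal on Computing* **27**(3), 763–803.

Sauer, N. (1972), 'On the density of families of sets', *Journal of Combinatorial Theory, Series A* **13**(1), 145–147.

Vera, A. and Banerjee, S. (2021), 'The Bayesian prophet: A low-regret framework for online decision making', *Management Science* **67**(3), 1368–1391.

Zhang, D. and Adelman, D. (2009), 'An approximate dynamic programming approach to network revenue management with customer choice', *Transportation Science* **43**(3), 381–394.
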